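# A HOEFFDING-TYPE INEQUALITY FOR LOG-CONCAVE SAMPLES, TOTAL VARIATION OF MARGINALS, AND KANTOROVICH TRANSPORT DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be mutually uncorrelated random vectors of dimension at most $d$ whose joint law is log-concave. We prove that, for arbitrary Borel functions with $|f_j|\le a_j$, the sum $\sum_j f_j(X_j)$ concentrates at the scale $(\sum_j a_j^2)^{1/2}$ of independent summands, with exponential tails and constants depending on $d$ only. Correlated or overlapping vectors are allowed, at the price of a factor computed from the covariance matrix. In this generality the exponential decay is best possible. The inequality comes from a geometric statement: when an isotropic log-concave measure is conditioned on an event, a single quadratic form with dimension-free trace controls the change in total variation of all its $d$-dimensional marginals. For isotropic log-concave samples, we also obtain the rate $1/\sqrt n$ for bounded $U$-statistics and the Ajtai–Komlós–Tusnády upper bounds for empirical measures. The proofs combine monotone transport with the recently established Kannan–Lovász–Simonovits inequality.

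## 1 Introduction

This paper asks how much of the behaviour of an independent sample survives when independence is replaced by log-concavity and absence of correlation.

If $X_1,\dots,X_n$ are independent and $|f_j|\le a_j$, Hoeffding's inequality [H] shows that

$$S=f_1(X_1)+\dots+f_n(X_n)$$

stays within a multiple of $(\sum_j a_j^2)^{1/2}$ of its mean with high probability. Nothing but measurability is required of the $f_j$. The same is true of bounded $U$-statistics and, with a factor counting the overlaps, of sums over overlapping groups of variables [G-L-S-S].

In their study of the empirical measures $\mu_n=\frac1n\sum_j\delta_{X_j}$ on the line, Bobkov and Ledoux [B-L1] characterize the standard rate $1/\sqrt n$ in the Kantorovich distances for independent samples, and give two-sided bounds when the common law is log-concave. Their representation through order statistics holds for every random vector, and their Khinchine-type inequality exploits log-concavity of the joint law. This suggests taking joint log-concavity itself as the hypothesis. The coordinates of a random point of an arbitrary isotropic convex body are then viewed as a sample.

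Lipschitz statistics of such samples are now understood, since the Kannan–Lovász–Simonovits (KLS) conjecture has been proved (see [B-K-L], [Ba-Ka] and the references there). Functional inequalities say much less about discontinuous statistics. Bobkov and Götze [B-G] derived from them the rate $n^{-1/3}$, up to logarithms, for empirical distribution functions. For general bounded functions they give nothing: Example 2.6 below has uncorrelated coordinates, a bounded logarithmic Sobolev constant, and $\mathrm{Var}(S)\ge cn^2$ with $|f_j|\le1$. Bounds for measurable functions are known for spheres and other symmetric models, through Brascamp–Lieb inequalities ([C-L-L], [B-C-L-M]). For unconditional log-concave laws, the particular statistics $\sum_j v_j(1-e^{-t_j|X_j|})$ are treated in [B-M-M]. We know of no dimension-free bound in the literature for bounded Borel statistics of a general log-concave vector.

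Section 2 states such a bound. If the $X_j$ have dimension at most $d$, are jointly log-concave and are mutually uncorrelated, then for all Borel $f_j$ with $|f_j|\le a_j$,

$$\mathbb P\Big\{|S-\mathbb E S|\ge r\Big(\sum_j a_j^2\Big)^{1/2}\Big\}\le 6\,e^{-r/C_d},\qquad r\ge0 .$$

For correlated vectors, the scale is multiplied by a factor which is found by testing linear functions only. The underlying result concerns an isotropic log-concave measure $\mu$ on $\mathbb R^N$ and its normalized restriction $\nu$ to any Borel set $A$ of positive measure. There is a positive semi-definite matrix $Q$ with $\mathrm{Tr}\,Q\le1$ such that

$$\|P_\#\nu-P_\#\mu\|_{\rm TV}\le C_d\,\log\frac{e}{\mu(A)}\,\sqrt{\mathrm{Tr}(PQP^*)}$$

for every orthogonal projection $P$ of rank $d$. The section ends with applications and with examples of sharpness.

Sections 3 and 4 contain the proof. Monotone maps which push $\mu$ below a multiple of itself form a convex set, and the divergence of each displacement controls its whole derivative. One such map carries $\mu$ to $\nu$. Another $d+1$ of them provide directions along which $Px$ can be moved freely. Convexity of the set makes it possible to integrate these maps against each other, although their derivatives are only controlled in $L^1$.

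Section 5 returns to empirical measures. If $(X_1,\dots,X_n)$ is isotropic and log-concave in $(\mathbb R^d)^n$, then $\mathbb E\,W_1(\mu_n,\mathbb E\mu_n)$ is at most of order $n^{-1/2}$, $\sqrt{(\log n)/n}$ or $n^{-1/d}$, according as $d=1$, $d=2$ or $d\ge3$. Two lemmas on functions in $\mathbb R^d$ are proved in an appendix.

Several ideas are borrowed. Deducing concentration from a bound on conditioned measures is Marton's argument [Ma]. The convexity just mentioned is McCann's [Mc]. Controlling the derivative of the Brenier map by a Jacobian deficit, and then applying Cheeger's inequality, follows Figalli, Maggi and Pratelli [F-M-P] and Cordero-Erausquin [Co]. Comparing image measures along a family of small deformations is in the spirit of the stratification and superstructure methods [D-L-S]. We do not determine the best dependence on $d$, nor whether Gaussian tails hold under a subgaussian hypothesis.

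A random vector is isotropic if it is centered with identity covariance. Log-concave laws may be supported on affine subspaces. We write $\|M\|$ for the Hilbert–Schmidt norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|\sigma\|_{\rm TV}=\sup_{|f|\le1}\int f\,d\sigma$. A *$d$-projection* is a linear map $P:\mathbb R^N\to\mathbb R^d$ with $PP^*=I$. Constants may change from line to line. They never depend on $n$, $N$ or the measure.

## 2 Bounded statistics and marginals

This section presents the two main theorems and deduces the first from the second. Consequences and examples follow.

### 2.1 The main inequalities

**Theorem 2.1** (Hoeffding-type inequality)**.** *Let $X_1,\dots,X_n$ be random vectors of dimension at most $d$ with a log-concave joint law. Let $\lambda>0$ be such that, for all linear forms $\ell_j$,*

$$\mathrm{Var}\Big(\sum_j\ell_j(X_j)\Big)\le\lambda\sum_j\mathrm{Var}\big(\ell_j(X_j)\big).\tag{2.1}$$

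*If $f_j$ are Borel functions with $|f_j|\le a_j$, $a_j>0$, then $S=\sum_jf_j(X_j)$ satisfies*

$$\mathbb P\Big\{|S-\mathbb ES|\ge r\Big(\lambda\sum_ja_j^2\Big)^{1/2}\Big\}\le6\,e^{-r/C_d},\qquad r\ge0,$$

*where $C_d$ depends on $d$ only.*

Mutually uncorrelated vectors satisfy (2.1) with $\lambda=1$.

**Theorem 2.2** (Stability of marginals)**.** *Let $\mu$ be an isotropic log-concave probability measure on $\mathbb R^N$. Let $\nu$ be a probability measure with $\nu\le e^D\mu$, $D\ge1$. There is a positive semi-definite matrix $Q$ with $\mathrm{Tr}\,Q\le1$ such that, for every $d$ and every $d$-projection $P$,*

$$\|P_\#\nu-P_\#\mu\|_{\rm TV}\le C_d\,D\,\sqrt{\mathrm{Tr}(PQP^*)}.$$

No regularity or convexity is assumed of $\nu$. The proof is completed in Section 4.

*Proof of Theorem 2.1.* Write $(X_1,\dots,X_n)$ as an affine image of an isotropic log-concave vector $X$ in some $\mathbb R^N$, with law $\mu$, and discard the constant $X_j$. The centered linear functions of $X_j$ are the variables $u\cdot X$ with $u$ in a subspace $E_j$ of dimension $d_j\le d$. If $P_j$ is a $d_j$-projection with row space $E_j$, then $X_j$ is a function of $P_jX$. Condition (2.1) says that $(y_j)\mapsto\sum_jP_j^*y_j$ has norm at most $\sqrt\lambda$. By duality, it is equivalent to

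$$\sum_jP_j^*P_j\le\lambda I.\tag{2.2}$$

Put $\sigma^2=\lambda\sum_ja_j^2$ and $A=\{S-\mathbb ES\ge r\sigma\}$, and assume $\mu(A)>0$. Apply Theorem 2.2 to $\nu=\mu(\cdot\,|A)$ with $D=\log(e/\mu(A))$. By the Cauchy–Schwarz inequality and (2.2),

$$r\sigma\le\sum_ja_j\|P_{j\#}\nu-P_{j\#}\mu\|_{\rm TV}\le C_dD\,\sigma .$$

Thus $\mu(A)\le e^{1-r/C_d}$. The lower tail is treated in the same way. □

### 2.2 Consequences

**Corollary 2.3** (Bounded $U$-statistics)**.** *Let $(X_1,\dots,X_n)$ be isotropic and log-concave in $(\mathbb R^d)^n$. Let $h$ be a Borel function on $(\mathbb R^d)^k$, $k\le n$, with $|h|\le1$, and let $U_n$ be the average of $h(X_{i_1},\dots,X_{i_k})$ over $i_1<\dots<i_k$. Then*

$$\mathbb P\big\{|U_n-\mathbb EU_n|\ge r\sqrt{k/n}\,\big\}\le6\,e^{-r/C_{kd}},\qquad r\ge0 .$$

Indeed, the coordinate projections associated with the $k$-tuples satisfy (2.2) with $\lambda=\frac kn\binom nk$.

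**Corollary 2.4** (Marginals of an arbitrary event)**.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^N$, let $\mu(A)>0$, and put $\nu=\mu(\cdot\,|A)$, $D=\log(e/\mu(A))$. Denote by $\mu_E,\nu_E$ the marginals on a subspace $E$.*

*a) For a uniformly distributed subspace $E$ of dimension $d$,*

$$\mathbb E\,\|\nu_E-\mu_E\|_{\rm TV}^2\le C_dD^2/N .$$

*b) For every $k\ge1$, there is a subspace of codimension at most $k$ all of whose $d$-dimensional subspaces $E$ satisfy $\|\nu_E-\mu_E\|_{\rm TV}\le C_dD/\sqrt k$.*

For a), the mean of $P^*P$ is $\frac dNI$. For b), remove the eigenvectors of $Q$ with the $k$ largest eigenvalues.

Part a) is related to the sampling theorem of Klartag and Regev [K-R] for subsets of the sphere. Combined with Klartag's central limit theorem [K1], it applies to any measurable subset of an isotropic convex body with relative volume $e^{-o(\sqrt N)}$. For fixed $d$, most $d$-dimensional marginals of such a set are asymptotically Gaussian in total variation.

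### 2.3 Sharpness

**Example 2.5.** Let $U_1,\dots,U_n$ be uniform on $[0,1]$ and $Z$ standard exponential, all independent. The vector with coordinates $X_j=U_j+Z/\sqrt n$ is log-concave. Its covariance lies between $\frac1{12}I$ and $\frac{13}{12}I$, so (2.1) holds with $\lambda=13$. Given $Z$, the sum $S=\sum_j1_{\{X_j>1\}}$ is binomial with parameters $n$ and $\min(1,Z/\sqrt n)$. Hence $S/\sqrt n\to Z$ in $L^2$.

The exponential decay in Theorem 2.1 is therefore best possible. Moreover $\mathrm{Var}(S)\sim n$, while the variances of the summands add up to at most $\sqrt n$. So $a_j^2$ cannot be replaced with $\mathrm{Var}f_j(X_j)$.

The constant must also depend on $d$. Take $n=d^2$ and split the coordinates into $d$ blocks of size $d$. The number of blocks with a coordinate above $1$, divided by $d$, tends to $1-e^{-Z}$. This forces $C_d\ge c\sqrt d$.

**Example 2.6.** Let $U_0,\dots,U_n$ be independent and uniform on $[0,1]$, and put

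$$X_j=U_j+\frac{U_0}{4\pi n}\sin(2\pi nU_j),\qquad1\le j\le n .$$

This vector is a $2$-Lipschitz image of the cube, so it satisfies Poincaré and logarithmic Sobolev inequalities with absolute constants. Given $U_0$, its coordinates are independent with mean $\frac12$. They are thus uncorrelated, and their variance tends to $\frac1{12}$. However,

$$\mathbb E\big(\cos(2\pi nX_j)\,\big|\,U_0\big)=\frac1{2\pi}\int_0^{2\pi}\cos\Big(t+\frac{U_0}2\sin t\Big)dt$$

is a non-constant function of $U_0$ which does not depend on $n$. Hence $\mathrm{Var}\big(\sum_j\cos(2\pi nX_j)\big)\ge cn^2$. Log-concavity cannot be replaced with these functional inequalities.

## 3 Monotone displacements

We first collect the results used without proof and reduce to a smooth setting. We then introduce a convex class of vector fields and establish weighted bounds for it.

### 3.1 Reduction to regular measures

The KLS inequality states that every isotropic log-concave $\mu$ satisfies, for Lipschitz $\phi$ and with an absolute constant $C$,

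$$\mathrm{Var}_\mu(\phi)\le C\int|\nabla\phi|^2d\mu,\qquad\int\Big|\phi-\int\phi\,d\mu\Big|\,d\mu\le C\int|\nabla\phi|\,d\mu .\tag{3.1}$$

See [B-K-L], Theorem 1.1, and [Mi] for the equivalence of the two forms. This is the only recent result on which we rely. Our constants depend polynomially on the one in (3.1), so the earlier bound of [K2] gives the same statements with an extra power of $\log(eN)$ in the constants.

A *smooth body* is a convex body whose boundary is $C^\infty$ with positive curvature. A probability measure is *regular* if it is supported on a smooth body and has there a positive density, smooth up to the boundary. By the theorems of Brenier, Caffarelli and Urbas ([V], Theorem 12.50), any regular measure is carried to any other by a diffeomorphism $T$ of their supports, smooth up to the boundary, with $\nabla T$ symmetric and positive definite.

It suffices to prove Theorem 2.2 for regular $\mu$ and $\nu$. Indeed, convolving $\mu$ with a small Gaussian, restricting to a large ball and normalizing affinely gives regular isotropic log-concave measures $\mu^{(k)}\to\mu$ in total variation. Choose smooth functions $0<h_k\le e^D$ converging to $d\nu/d\mu$ in $L^1(\mu)$. After normalization, the measures $h_k\mu^{(k)}$ tend to $\nu$ in total variation and are eventually bounded by $e^{2D}\mu^{(k)}$. The corresponding matrices $Q$ have a convergent subsequence.

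From now on, $d\mu=e^{-V}dx$ is isotropic and regular on a smooth body $K$, with $V$ convex. For a smooth vector field $v$ on $K$, define the signed measure

$$\mathrm{Div}\,v=(\mathrm{div}\,v-\nabla V\cdot v)\,\mu-(v\cdot\mathbf n)\,e^{-V}\mathcal H^{N-1}|_{\partial K},$$

where $\mathbf n$ is the outer normal. Then, for Lipschitz $\phi$,

$$\int\phi\;d\,\mathrm{Div}\,v=-\int\nabla\phi\cdot v\,d\mu .\tag{3.2}$$

For smooth $\phi$, we also have $\mathrm{Div}(\phi v)=\phi\,\mathrm{Div}\,v+(\nabla\phi\cdot v)\mu$.

### 3.2 Admissible fields

Consider the convex set of smooth maps $T:K\to K$ with $\nabla T$ symmetric and positive definite. For such a map put

$$J(T)=\log\det\nabla T-V\circ T+V .$$

These maps are injective, and the density of $T_\#\mu$ with respect to $\mu$ at $T(x)$ is $e^{-J(T)(x)}$. At each point, $J(T)$ is concave in $T$, and $J(\mathrm{id})=0$.

**Definition 3.1** (Admissible field)**.** A field $v$ is admissible, written $v\in\mathcal A$, if $\mathrm{id}+v$ is such a map and $J(\mathrm{id}+v)\ge-1$ on $K$. We then set

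$$m_v=\mathrm{Div}\,v+2\mu .$$

The class $\mathcal A$ is convex and contains $0$. If $\nu\le e^D\mu$ is regular, $D\ge1$, and $T$ is the Brenier map from $\mu$ to $\nu$, then $J(T)\ge-D$. By concavity,

$$(T-\mathrm{id})/D\in\mathcal A.\tag{3.3}$$

**Lemma 3.2.** *Let $v\in\mathcal A$. Then $m_v$ is a positive measure of mass $2$, and*

$$(1+\|\nabla v\|)\,\mu\le2m_v.\tag{3.4}$$

*For $0\le s\le1$, we have $(\mathrm{id}+sv)_\#\mu\le e^s\mu$. If $s\le\frac12$ and $\phi$ is smooth,*

$$\int|\phi(x+sv(x))-\phi(x)|\,d\mu(x)\le4s\int|v|\,|\nabla\phi|\,d\mu.\tag{3.5}$$

*Proof.* The mass is given by (3.2). Since $x+v(x)\in K$, the boundary part of $\mathrm{Div}\,v$ is non-negative. Let $s_i>-1$ be the eigenvalues of $\nabla v$. By convexity and admissibility,

$$\nabla V\cdot v\le V(x+v)-V(x)\le1+\log\det(I+\nabla v).$$

Using $s-\log(1+s)\ge\frac{s^2}{2(1+|s|)}$, we get

$$\mathrm{div}\,v-\nabla V\cdot v+2\ge1+\sum_i\big(s_i-\log(1+s_i)\big)\ge1+\frac{\|\nabla v\|^2}{2(1+\|\nabla v\|)}\ge\frac{1+\|\nabla v\|}2 .$$

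This is (3.4). The bound on the image measure follows from $J(\mathrm{id}+sv)\ge-s$.

Finally, let $y=x+rv(x)$ with $0<r\le\frac12$. Monotonicity of $\mathrm{id}+v$ gives $v(y)\cdot v(x)\ge(1-r)|v(x)|^2$, so $|v(x)|\le2|v(y)|$. The left side of (3.5) is thus at most $2\int_0^s\int(|v||\nabla\phi|)(x+rv(x))\,d\mu\,dr$, and the bound on image measures concludes the proof. □

### 3.3 Weighted bounds

The next lemma shows that the derivative of one admissible field cannot concentrate where another one is large.

**Lemma 3.3.** *Let $v,w\in\mathcal A$ and $q\ge0$. For every Lipschitz $\phi\ge0$,*

$$\int\phi\,\langle v\rangle^q\,dm_w\le C_q\int(\phi+|\nabla\phi|)\,(\langle v\rangle+\langle w\rangle)^{q+1}d\mu.\tag{3.6}$$

*Moreover, $\int\langle v\rangle^qdm_w\le C_q$.*

*Proof.* Since $\nabla v\ge-I$,

$$-v\cdot\nabla\langle v\rangle^q=-q\langle v\rangle^{q-2}(\nabla v\,v)\cdot v\le q\langle v\rangle^q .$$

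Hence (3.2) yields

$$\int\phi\langle v\rangle^qdm_v\le(q+2)\int\phi\langle v\rangle^qd\mu+\int|\nabla\phi|\langle v\rangle^{q+1}d\mu.\tag{3.7}$$

For two fields, let $z=(v+w)/2\in\mathcal A$. Then $m_w\le m_v+m_w=2m_z$ and $\langle v\rangle\le2\langle z\rangle+\langle w\rangle$. Therefore

$$\langle v\rangle^qm_w\le C_q\big(\langle z\rangle^qm_z+\langle w\rangle^qm_w\big),$$

and (3.6) follows from (3.7) for $z$ and $w$.

For the last claim it remains to bound $\int\langle v\rangle^qd\mu$. The mean $\bar v=\int v\,d\mu$ is the barycenter of $(\mathrm{id}+v)_\#\mu\le e\mu$, so $|\bar v|\le\sqrt e$ by isotropy. Apply the second inequality of (3.1) to $\xi\cdot v$ and average over a standard Gaussian vector $\xi$. With (3.4), this gives

$$\int|v-\bar v|\,d\mu\le C\int\|\nabla v\|\,d\mu\le4C .$$

Thus a median $M$ of $\langle v\rangle$ is bounded by an absolute constant. A median minimizes the mean absolute deviation, so (3.1), (3.4) and (3.7) give

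$$\int\langle v\rangle^{q+1}d\mu\le M^{q+1}+C(q+1)\int\langle v\rangle^q\|\nabla v\|\,d\mu\le M^{q+1}+C_q\int\langle v\rangle^qd\mu .$$

Induction over the integers $q$ completes the proof. □

## 4 Perturbations of a projection

Fix a $d$-projection $P$. We estimate the total variation distance between the images of $\mu$ under $P$ and $P+g$ by a weighted first-order norm of $g$. Theorem 2.2 will follow. In this section, $C$ depends on $d$ only.

### 4.1 Lifting the directions of $\mathbb R^d$

Given $b_0,\dots,b_d\in\mathcal A$, let $b$ be the matrix with these columns, and put

$$\Omega=\sum_i\langle b_i\rangle,\qquad\|\nabla b\|=\sum_i\|\nabla b_i\|,\qquad m=\sum_im_{b_i}.$$

Then $\Omega\ge2$, $|\nabla\Omega|\le\|\nabla b\|$ and $(1+\|\nabla b\|)\mu\le2m$. By Lemma 3.3, for Lipschitz $\phi\ge0$ and all $w\in\mathcal A$,

$$\int\phi\,\Omega^qdm\le C_{d,q}\int\Omega^{q+1}(\phi+|\nabla\phi|)\,d\mu,\qquad\int\Omega^qdm_w\le C_{d,q}.\tag{4.1}$$

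In particular, every moment of $\Omega$ under $\mu$ or $m$ is bounded.

**Lemma 4.1.** *There are $b_0,\dots,b_d\in\mathcal A$ and a smooth field $R$ of $(d+1)\times d$ matrices, with $\|R\|\le C$ and $\|\nabla R\|\le C\|\nabla b\|$, such that $B=bR$ and its columns $B_k$ satisfy*

$$PB=I,\qquad|B_k|\le C\Omega,\qquad|\mathrm{Div}\,B_k|\le C\,\Omega\,m .$$

*In addition, $\langle Px\rangle\le C\Omega(x)$.*

*Proof.* The measure $P_\#\mu$ is isotropic and log-concave on $\mathbb R^d$. Its density on the centered ball of radius $1/9$ is therefore bounded below by a positive constant depending on $d$ only ([L-V], Theorem 5.14). Let $p_0=0$ and $p_k=e_k/10$, $1\le k\le d$. Approximating from inside, choose smooth bodies

$$K_i\subset\{x\in K:|Px-p_i|\le1/(100d)\}$$

with $\mu(K_i)\ge e^{-D_0}$, where $D_0\ge1$ depends on $d$ only. Let $T_i$ be the Brenier map from $\mu$ to $\mu(\cdot\,|K_i)$. By (3.3), $b_i=(T_i-\mathrm{id})/D_0$ is admissible. Since $|PT_0|\le1$, we have $|Px|\le1+D_0|b_0(x)|$.

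Let $M$ be the $d\times d$ matrix with columns $P(b_k-b_0)=(PT_k-PT_0)/D_0$. Then $\|10D_0M-I\|\le1/5$ everywhere. Put $R=\iota M^{-1}$, where $\iota z=(-\sum_kz_k,z_1,\dots,z_d)$. The bounds on $R$, $\nabla R$ and $B$ follow, and $PbR=MM^{-1}=I$. Finally,

$$\mathrm{Div}\,B_k=\sum_i\big(R_{ik}(m_{b_i}-2\mu)+(\nabla R_{ik}\cdot b_i)\,\mu\big),$$

which gives the remaining bound. □

We keep these fields for the rest of the section.

### 4.2 The perturbation bound and proof of Theorem 2.2

**Proposition 4.2** (Total variation under perturbation)**.** *For every smooth $g:K\to\mathbb R^d$ and every $\delta>0$,*

$$\|(P+g)_\#\mu-P_\#\mu\|_{\rm TV}\le C(\delta+\mathcal E),$$

*where*

$$\mathcal E=\int\Omega^2\,(|g|+\|\nabla g\|)\Big(1+\frac{|g|}\delta\Big)^{1/2}d\mu .$$

The derivative of $g$ enters to the first power only. This is essential, since (3.4) provides no higher integrability.

*Proof of Theorem 2.2.* Let $\mu,\nu$ be regular, let $T$ be the Brenier map between them, and put $v=(T-\mathrm{id})/D\in\mathcal A$. Define

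$$Q_0=\int\Big(v\otimes v+\frac{(\nabla v)^2}{(1+\|\nabla v\|)^2}\Big)dm_v .$$

This matrix does not depend on $P$. By Lemma 3.3, $\mathrm{Tr}\,Q_0\le\int\langle v\rangle^2dm_v\le C_0$, an absolute constant. Put

$$\gamma=|Pv|+\frac{\|P\nabla v\|}{1+\|\nabla v\|},\qquad\text{so that}\qquad\int\gamma^2dm_v\le2\,\mathrm{Tr}(PQ_0P^*).$$

Take $g=DPv$. Then $(P+g)_\#\mu=P_\#\nu$ and $|g|\le D\gamma$. By (3.4),

$$(|g|+\|\nabla g\|)\,\mu\le2D\gamma\,m_v .$$

Let $\delta>D\|\gamma\|_{L^2(m_v)}$ and $\Gamma=D\gamma/\delta$. By Hölder's inequality and (4.1),

$$\mathcal E\le2\delta\int\Omega^2(1+\Gamma)^{3/2}dm_v\le2\delta\Big(\int\Omega^8dm_v\Big)^{1/4}\Big(\int(1+\Gamma)^2dm_v\Big)^{3/4}\le C\delta .$$

Apply Proposition 4.2 and let $\delta$ decrease to $D\|\gamma\|_{L^2(m_v)}$. This proves the theorem with $Q=Q_0/C_0$. □

### 4.3 Proof of Proposition 4.2

We first show that the perturbed image is close to a convolution at scale $\delta$, and then test that convolution by integration by parts. By (4.1),

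$$\int|g|\,\Omega\,dm\le C\mathcal E.\tag{4.2}$$

*Step 1: a deformation which almost preserves $\mu$.* Let $L=L(d)$ bound $|R(x)z|$ for $x\in K$ and $z\in[0,1]^d$. Take independent variables $X$ with law $\mu$, $Z$ uniform on $[0,1]^d$, and $U$ with a fixed smooth density $\psi_0$ supported in $[L,L+1]^{d+1}$. Given $X=x$, the vector $\Theta=U+R(X)Z$ lies in $\Delta=[0,2L+1]^{d+1}$ and has density

$$\psi(t,x)=\mathbb E\,\psi_0(t-R(x)Z).$$

Note that $\psi\le C$ and $|\nabla_x\psi|\le C\|\nabla b\|$.

We may assume $\delta(d+1)(2L+1)\le\frac12$, as the proposition is trivial otherwise. For $t\in\Delta$, the map $S_t(x)=x+\delta b(x)t$ is of the form $\mathrm{id}+sw$, where $w\in\mathcal A$ is a convex combination of the $b_i$ and $s\le\min(\frac12,C\delta)$. By Lemma 3.2, for smooth $\phi$,

$$\|S_{t\#}\mu-\mu\|_{\rm TV}\le C\delta,\qquad\int|\phi\circ S_t-\phi|\,d\mu\le C\delta\int\Omega|\nabla\phi|\,d\mu.\tag{4.3}$$

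Put $Y=S_\Theta(X)$. We claim that:

(i) for $0\le r\le1$, the law of $X+r(Y-X)$ is at most $C\mu$;

(ii) the law of $Y$ is within $C\delta$ of $\mu$ in total variation;

(iii) $\mathbb P\{\Omega(Y)<\Omega(X)/2\}\le C\delta$.

Property (i) follows from $\psi\le C$ and Lemma 3.2. For (ii), let $|f|\le1$ and write

$$\mathbb Ef(Y)=\int_\Delta\int f(S_tx)\,\psi(t,x)\,d\mu(x)\,dt .$$

By (4.3), replacing $\psi(t,x)$ with $\psi(t,S_tx)$ costs at most $C\delta\int\Omega\|\nabla b\|\,d\mu\le C\delta$. Replacing next $S_{t\#}\mu$ with $\mu$ costs $C\delta$ as well. What remains is $\int f\,d\mu$, because $\int\psi(t,x)\,dt=1$. Finally, since $\Omega\ge2$, the probability in (iii) is at most $\mathbb E|\Omega(Y)-\Omega(X)|$. This is bounded by $C\delta$, by $\psi\le C$ and (4.3) with $\phi=\Omega$.

*Step 2: freezing $g$ along the deformation.* For $x,y\in K$, put

$$g_x(y)=\min\Big\{1,\frac{2\Omega(y)}{\Omega(x)}\Big\}\,g(y),\qquad H=\Omega\|\nabla g\|+|g|\,|\nabla\Omega| .$$

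Then $g_x(x)=g(x)$, and the local Lipschitz constant of $g_x$ at $y$ is at most $2H(y)/\Omega(x)$. By (4.2), $\int H\,d\mu\le C\mathcal E$. By (ii) and (iii), the law of $PY+g_X(Y)$ is within $C\delta$ of $(P+g)_\#\mu$.

Condition on $X=x$ and $U=u$. Then $Y=y(Z)$, where $y(z)=x+\delta b(x)u+\delta B(x)z$. Since $PB=I$,

$$PY+g_x(Y)=Px+\tilde g_u(x)+\delta\big(Z+G(Z)\big),$$

where

$$\tilde g_u=g+\delta Pbu,\qquad G(z)=\frac{g_x(y(z))-g_x(x)}\delta .$$

As $\|B(x)\|\le C\Omega(x)$ and $|y(z)-x|\le C\delta\Omega(x)$, we have for almost every $z$

$$\|\nabla G(z)\|\le CH(y(z)),\qquad|G(z)|\le C\int_0^1H\big(x+r(y(z)-x)\big)\,dr .$$

Lemma A.1 allows us to replace $Z+G(Z)$ with $Z$. By (i), the error in total variation, averaged over $(X,U)$, is at most $C\int H\,d\mu$. We have proved that

$$\big\|(P+g)_\#\mu-\mathrm{Law}\big(PX+\tilde g_U(X)+\delta Z\big)\big\|_{\rm TV}\le C(\delta+\mathcal E).\tag{4.4}$$

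*Step 3: integration by parts.* Let $f$ be smooth and compactly supported on $\mathbb R^d$, with $|f|\le1$. The function $\varphi(y)=\mathbb Ef(y+\delta Z)$ satisfies $|\varphi|\le1$ and $|\partial_k\varphi|\le2/\delta$. Let $\Phi(y,z)$ be the field given by Lemma A.2. Fix $u$ in the support of $U$ and write $\tilde g=\tilde g_u$. Since $PB_k=e_k$,

$$\sum_kB_k\cdot\nabla\big[\Phi_k(Px,\tilde g(x))\big]=\varphi(Px+\tilde g)-\varphi(Px)+\sum_k\nabla_z\Phi_k\cdot(\nabla\tilde g\,B_k).$$

Integrating, and using (3.2) and Lemma 4.1, we get

$$\Big|\int\big(\varphi(Px+\tilde g)-\varphi(Px)\big)d\mu\Big|\le C\int(\delta+|\tilde g|)\,\Omega\,dm+C\int\Omega\,\|\nabla\tilde g\|\Big(1+\frac{|\tilde g|}\delta\Big)^{1/2}d\mu .$$

Here $|\tilde g|\le|g|+C\delta\Omega$ and $\|\nabla\tilde g\|\le\|\nabla g\|+C\delta\|\nabla b\|$. The first integral on the right is at most $C(\delta+\mathcal E)$, by (4.1) and (4.2). In the second, $\|\nabla g\|$ contributes at most $C\mathcal E$. The contribution of $\delta\|\nabla b\|$ is bounded by a multiple of the first integral, since $\|\nabla b\|\mu\le2m$. Averaging over $U$,

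$$\big|\mathbb Ef(PX+\tilde g_U(X)+\delta Z)-\mathbb Ef(PX+\delta Z)\big|\le C(\delta+\mathcal E).\tag{4.5}$$

Finally, for every $y\in\mathbb R^d$,

$$\Big|\int\partial_kf(Px+y)\,d\mu\Big|=\Big|\int f(Px+y)\;d\,\mathrm{Div}\,B_k\Big|\le C .$$

Hence $|\mathbb Ef(PX+\delta Z)-\mathbb Ef(PX)|\le C\delta$. Together with (4.4) and (4.5), this proves the proposition. □

## 5 Kantorovich distances for log-concave samples

We now turn to empirical measures in $\mathbb R^d$. Recall that $W_1(\sigma,\sigma')$ is the supremum of $\int u\,d(\sigma-\sigma')$ over $1$-Lipschitz functions $u$.

**Theorem 5.1** (Matching rates)**.** *Let $(X_1,\dots,X_n)$, $n\ge2$, be isotropic and log-concave in $(\mathbb R^d)^n$. Let $\mu_n=\frac1n\sum_j\delta_{X_j}$ and $\bar\mu_n=\mathbb E\mu_n$. Then*

$$\mathbb E\,W_1(\mu_n,\bar\mu_n)\le C_d\times\begin{cases}n^{-1/2},&d=1,\\ \sqrt{(\log n)/n},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$

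These orders are attained by independent uniform points in a cube ([A-K-T], [B-L2]). As the observations may be unbounded, we need a version of Theorem 2.1 with weights. A variance bound suffices.

### 5.1 Statistics of polynomial growth

**Proposition 5.2.** *Let $X$ be isotropic and log-concave in $\mathbb R^N$, and let $P_j$ be $d$-projections satisfying (2.2). If $f_j$ are Borel functions with $|f_j(y)|\le a_j\langle y\rangle^q$, $q\ge0$, then*

$$\mathrm{Var}\Big(\sum_jf_j(P_jX)\Big)\le C_{d,q}\,\lambda\sum_ja_j^2 .$$

*Proof.* Approximating first the functions in $L^2$ and then the law $\mu$ of $X$ in total variation, we may assume that the $f_j$ are smooth with compact support and that $\mu$ is regular. For a centered function $h$, let $\|h\|_{-1}$ be the supremum of $\int h\phi\,d\mu$ over Lipschitz $\phi$ with $\int|\nabla\phi|^2d\mu\le1$. This is a Hilbert norm.

Barthe and Klartag ([B-K], Proposition 10) proved that, for log-concave $\mu$, $\mathrm{Var}_\mu(S)\le\sum_i\|\partial_iS\|_{-1}^2$ whenever $S$ and $\nabla S$ are square integrable and $\int\nabla S\,d\mu=0$. Subtracting a linear function and using isotropy, we get for smooth $S$

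$$\mathrm{Var}_\mu(S)\le2\Big|\int\nabla S\,d\mu\Big|^2+2\sum_i\Big\|\partial_iS-\int\partial_iS\,d\mu\Big\|_{-1}^2.\tag{5.1}$$

Put $h_j=(\nabla f_j)\circ P_j$, with components $h_{jk}$, and use the fields of Lemma 4.1 for $P=P_j$. For Lipschitz $\phi$, by (3.2),

$$\int h_{jk}\,\phi\,d\mu=-\int f_j(P_jx)\,B_k\cdot\nabla\phi\,d\mu-\int f_j(P_jx)\,\phi\;d\,\mathrm{Div}\,B_k .$$

Since $\langle P_jx\rangle\le C\Omega$, (4.1) bounds the absolute value of this by

$$C_{d,q}\,a_j\int\Omega^{q+2}(|\phi|+|\nabla\phi|)\,d\mu\le C_{d,q}\,a_j\big(\|\phi\|_{L^2(\mu)}+\|\nabla\phi\|_{L^2(\mu)}\big).$$

Taking $\phi=1$ bounds the mean of $h_{jk}$ by $C_{d,q}a_j$. Taking centered $\phi$ and using (3.1) gives the same bound for $\|h_{jk}-\int h_{jk}d\mu\|_{-1}$.

For $S=\sum_jf_j\circ P_j$, we have $\nabla S=\sum_jP_j^*h_j$. The map $(y_j)\mapsto\sum_jP_j^*y_j$ has norm at most $\sqrt\lambda$, also when the entries take values in a Hilbert space. The claim now follows from (5.1). □

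### 5.2 Proof of Theorem 5.1

We localize the Fourier argument of [B-L2]. Let $t=n^{-1/d}$, and let $u$ be $1$-Lipschitz with $u(0)=0$. Its mollification $u_t$ at scale $t$ satisfies $|u-u_t|\le t$, and the derivatives of $u_t$ of order $k\ge1$ are bounded by $C_{d,k}t^{1-k}$.

Fix a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$. On the cube $I_z=z+[-\pi,\pi)^d$, expand

$$u_t(y)\chi(y-z)=\sum_{l\in\mathbb Z^d}c_{z,l}\,e^{il\cdot y}.$$

Parseval's identity for the derivatives of orders $0$, $1$ and $d+1$ gives

$$\sum_l\omega_l|c_{z,l}|^2\le C_d\langle z\rangle^2,\qquad\omega_l=1+|l|^2+t^{2d}|l|^{2d+2}.$$

Put $\xi_{z,l}=\int_{I_z}e^{il\cdot y}\,d(\mu_n-\bar\mu_n)(y)$. Applying the Cauchy–Schwarz inequality and taking the supremum over $u$,

$$W_1(\mu_n,\bar\mu_n)\le2t+C_d\sum_z\langle z\rangle\Big(\sum_l\frac{|\xi_{z,l}|^2}{\omega_l}\Big)^{1/2}.$$

Proposition 5.2 with $\lambda=1$ and $q=d+2$ gives $\mathbb E|\xi_{z,l}|^2\le C_d\langle z\rangle^{-2d-4}/n$, uniformly in $l$. Therefore

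$$\mathbb E\,W_1(\mu_n,\bar\mu_n)\le2t+\frac{C_d}{\sqrt n}\Big(\sum_l\frac1{\omega_l}\Big)^{1/2}.$$

The last sum is at most of order $1$, $\log(e/t)$ or $t^{2-d}$, according as $d=1$, $d=2$ or $d\ge3$. The theorem follows. □

## Appendix A. Two lemmas in fixed dimension

This appendix supplies the two facts on $\mathbb R^d$ used in Section 4.3. Constants depend on $d$ only.

**Lemma A.1.** *Let $Z$ be uniform on $I=[0,1]^d$ and let $G:I\to\mathbb R^d$ be Lipschitz. Then*

$$\|\mathrm{Law}(Z+G(Z))-\mathrm{Law}(Z)\|_{\rm TV}\le C\eta,\qquad\eta=\int_I(|G|+\|\nabla G\|)\,dz .$$

*Proof.* Extend $G$ by zero. By the trace inequality on the cube, the extension has total variation at most $C\eta$. Let $M$ be the Hardy–Littlewood maximal function of its variation measure. We use the classical facts behind Lusin-type approximation (see [A-F-P], Theorem 5.34 and its proof). First, $|\{M>s\}|\le C\eta/s$. Second, outside a null set, $\|\nabla G\|\le M$ and

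$$|G(z)-G(z')|\le C|z-z'|\,(M(z)+M(z')).$$

Choosing $s$ to be a small constant, we obtain a Borel set $F\subset\mathbb R^d$ with $|F^c|\le C\eta$ on which $G$ is $\frac12$-Lipschitz and $\|\nabla G\|\le\frac12$.

The map $\Psi=\mathrm{id}+G$ is injective on $F$ and is the identity on $F\setminus I$. Hence $I'=\Psi(F\cap I)$ is contained in $I\cup F^c$. On $F\cap I$, the Jacobian of $\Psi$ is positive and differs from $1$ by at most $C\|\nabla G\|$. By the area formula, for $|f|\le1$,

$$\Big|\int_If\circ\Psi\,dz-\int_{I'}f\,dz\Big|\le C\eta .$$

With $f=1$, this gives $|I'|\ge1-C\eta$. Since also $|I'\setminus I|\le C\eta$, the symmetric difference of $I$ and $I'$ has measure at most $C\eta$. The lemma follows. □

**Lemma A.2.** *Let $\varphi$ be smooth and compactly supported on $\mathbb R^d$, with $|\varphi|\le1$ and $|\partial_k\varphi|\le2/\delta$ for all $k$. There is a smooth map $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ such that*

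$$\mathrm{div}_y\Phi(y,z)=\varphi(y+z)-\varphi(y),\qquad|\Phi|\le C(\delta+|z|),\qquad\|\nabla_z\Phi\|\le C\Big(1+\frac{|z|}\delta\Big)^{1/2}.$$

*Proof.* Let $\varphi_s$ solve the heat equation $\partial_s\varphi_s=\mathrm{div}\,\nabla\varphi_s$ with $\varphi_0=\varphi$. Then

$$|\varphi_s|\le1,\qquad|\nabla\varphi_s|\le\frac C{\sqrt s},\qquad\|\nabla^2\varphi_s\|\le C\min\Big\{\frac1s,\frac1{\delta\sqrt s}\Big\}.$$

With $\tau=\delta^2+|z|^2$, define

$$\Phi(y,z)=z\int_0^1\varphi_\tau(y+rz)\,dr-\int_0^\tau\big(\nabla\varphi_s(y+z)-\nabla\varphi_s(y)\big)\,ds .$$

The divergence in $y$ of the first term is $\varphi_\tau(y+z)-\varphi_\tau(y)$. That of the last integral is the same increment of $\varphi_\tau-\varphi$. This gives the required identity. Also $|\Phi|\le|z|+C\sqrt\tau$.

Differentiating in $z$, including the dependence through $\tau$, we find

$$\|\nabla_z\Phi\|\le C\Big(1+\frac{|z|}{\sqrt\tau}+\frac{|z|^2}\tau+\int_0^\tau\min\Big\{\frac1s,\frac1{\delta\sqrt s}\Big\}ds\Big)\le C\Big(1+\log\frac\tau{\delta^2}\Big),$$

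which implies the last bound. □
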